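\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Intrinsic Dimension of Polygonal Data in\\ Electrical Impedance Tomography}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Error bounds for generative completion of Dirichlet-to-Neumann (DtN) measurements depend on the metric entropy of the data. For polygonal inclusions, this entropy has so far been estimated by counting vertices. We ask how many of the vertex parameters are actually present in the data at resolution $\eps$. With $L=\log(1/\eps)$, we prove that the DtN maps of convex $n$-gons, with conductivity ranging over an interval, have entropy of order $L\min\{n,L^2\}$, uniformly in $n$ and $\eps$. For every fixed conductivity $\kappa\in(0,\infty)\setminus\{1\}$, convex polygons with $L^3$ vertices attain the order $L^3$. Thus a single convex inclusion of known conductivity produces data with the same order of entropy as arbitrary bounded interior conductivities. In contrast, insulating convex inclusions have entropy $O(L^2)$. The lower bounds use a smooth curve on which polynomial interpolation is as well conditioned as on a planar region, together with a complex deformation of the interface for which the transmission problem is exactly solvable.
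\end{abstract}

\section{Introduction}

Electrical impedance tomography (EIT) seeks the conductivity of a body from its Dirichlet-to-Neumann (DtN) map. Since the problem is exponentially unstable \cite{mandache,dicristo}, reconstruction usually relies on a prior with few parameters. Polygonal inclusions are a standard choice: their DtN maps are differentiable in the vertices \cite{bfv} and determine the polygon with Lipschitz stability \cite{bf}.

Chen, Yang and Yi \cite{cyy} use this prior to analyze DtN completion by diffusion models. They show that the data of convex $n$-gons have metric entropy $O(nL)$ at resolution $\eps=e^{-L}$, and insert the intrinsic dimension $2n$ into the convergence theorem of Liang, Huang and Chen \cite{liang}. Their constants depend on lower bounds for the sides and the exterior angles. As they point out, these bounds also restrict $n$, so the estimate does not describe what happens as the number of vertices grows. This raises a question. \emph{Up to which $n$ does the intrinsic dimension of polygonal data grow like the number of vertices, and at what level does it saturate?}

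A ceiling comes from the exponential compressibility of boundary maps, which underlies instability estimates \cite{mandache,dicristo} and recent sample complexity bounds \cite{alberti}. It gives entropy $O(L^3)$ for all uniformly elliptic planar conductivities that are known near the boundary. In the closest earlier work, Sarieddine and Jimenez \cite{sj} prove that $L^3$ is sharp for that class. Their lower bound perturbs the conductivity by $L^2$ Fourier modes on a square, and does not apply to inclusions. Indeed, a convex inclusion is described by a function of one variable, and at a concentric disk only $O(L)$ modes of this function are visible to first order. This suggests saturation at $n\approx L$, with entropy $L^2$. We show that saturation occurs at $n\approx L^2$ instead. Our contributions are the following.

\begin{itemize}
\item \textbf{Sharp dependence on the number of vertices.} Convex $n$-gons with conductivity in an interval have entropy of order $L\min\{n,L^2\}$. For given $n$ and $\eps$, the same order holds at each single conductivity outside a set of small measure.
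\item \textbf{Full entropy at every contrast.} For every fixed $\kappa\in(0,\infty)\setminus\{1\}$, convex inclusions have entropy of order $L^3$, and $L^3$ vertices suffice to reach it. On the disk with constant background, this strengthens the lower bound of \cite{sj} from arbitrary conductivities to one convex inclusion of known conductivity.
\item \textbf{A drop in the insulating case.} At $\kappa=0$ the entropy is $O(L^2)$, so the third power of $L$ requires a penetrable inclusion.
\end{itemize}

Several ideas come from other areas. Diederich and Forn\ae ss \cite{df} found a smooth curve in $\C^2$ that is not pluripolar; see Eroshkin \cite{eroshkin} for the connection with entropy. Lemma~\ref{lem:nodes} is a quantitative version of this phenomenon, combined with holomorphic interpolation on a thin set in the spirit of Dyn'kin \cite{dynkin}. Spreading a lower bound through a holomorphic family follows Christiansen's approach to resonances \cite{christiansen}. Our solvable interface is an analogue of Gasymov's potentials with one-sided spectrum \cite{gasymov}.

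Section~\ref{sec:setup} fixes the setting, Section~\ref{sec:method} reduces entropy bounds to determinant bounds, and Section~\ref{sec:analysis} proves the main result, Theorem~\ref{thm:main}. Three proofs are deferred to the appendices.

\section{Problem Setup}\label{sec:setup}

Let $B_r=\{z\in\C:|z|<r\}$ and $\Omega=B_1$, and fix $\rho\in(0,1)$. Given a conductivity $\gamma$ and $f\in H^{1/2}(\partial\Omega)$, let $u^f$ solve $\nabla\cdot(\gamma\nabla u^f)=0$ with trace $f$. The DtN map is defined by
\[
\langle\Lambda_\gamma f,h\rangle=\int_\Omega\gamma\,\nabla u^f\cdot\nabla u^h\,dx,
\qquad \Lambda_\gamma\in\cY:=\mathcal L\bigl(H^{1/2}(\partial\Omega),H^{-1/2}(\partial\Omega)\bigr).
\]
Scalars are complex, and all pairings are bilinear. We write $\Lambda_{P,\kappa}$ for the DtN map of $1+(\kappa-1)\mathbf 1_P$, and $\Lambda_0$ for that of $\gamma\equiv1$.

For $3\le n<\infty$, let $\mathcal A_n$ be the set of convex polygons in $\overline B_\rho$ with at most $n$ vertices. No bounds on sides or angles are imposed. Let $\mathcal A_\infty$ be the set of all convex bodies in $\overline B_\rho$. For a set $I$ of conductivity values, put
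\[
\cS_n(I)=\{\Lambda_{P,\kappa}:P\in\mathcal A_n,\ \kappa\in I\},\qquad
\cH_n(\eps;I)=\log\cN_\eps\bigl(\cS_n(I)\bigr),\qquad L=\log(1/\eps),
\]
where $\cN_\eps$ is the covering number by closed $\eps$-balls of $\cY$. When $I=\{\kappa\}$ we write $\cS_n(\kappa)$ and $\cH_n(\eps;\kappa)$.

\begin{remark}[A priori data]
From now on $I\subset(0,\infty)\setminus\{1\}$ is a compact interval of positive length. Unless indicated otherwise, the positive constants $c,C$ depend only on $(\rho,I)$ and may change from line to line. The resolution $\eps$ is below a threshold depending only on $(\rho,I)$.
\end{remark}

\section{Method}\label{sec:method}

We obtain lower bounds from Jacobian determinants of the forward map. The relevant singular values are exponentially small, so a perturbation argument would not preserve them. We instead evaluate the determinant at one special parameter and move to the parameters of interest by analytic continuation.

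\subsection{Complex deformations}

Set $\mu=(\kappa-1)/(\kappa+1)$, and fix $\mu_0<1$ such that $|\mu|<\mu_0$ for $\kappa\in I$. Let $H=(H_1,H_2)$ be a pair of complex Lipschitz functions supported in $\overline B_\rho$, with the Lipschitz norm. For small $H$, put $Z=z+H_1$ and $W=\bar z+H_2$, and define $u_Z,u_W$ by $du=u_Z\,dZ+u_W\,dW$. For measurable $D\subset\overline B_\rho$ consider
\begin{equation}\label{eq:form}
\cE(u,v)=i\int_\Omega\gamma\,(u_Zv_W+u_Wv_Z)\,dZ\wedge dW,\qquad \gamma=1+(\kappa-1)\mathbf 1_D .
\end{equation}
This is the pulled-back energy of \cite[Appendix~B]{cyy}, complexified as in the theory of shape holomorphy \cite{csz}.

\begin{lemma}[Holomorphic extension]\label{lem:hol}
There is $c_0>0$ such that the DtN map $\Lambda[D,\mu,H]\in\cY$ of $\cE$ is holomorphic and bounded by $C$ for complex $|\mu|<\mu_0$ and $\|H\|<c_0$. Its directional derivatives satisfy $\langle\dot\Lambda f,h\rangle=\dot\cE(u^f,u^h)$. If $H_2=\overline{H_1}$, then $\Lambda[D,\mu,H]=\Lambda_{Z(D),\kappa}$.
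\end{lemma}

\begin{proof}
We have $\cE(u,v)=\int\gamma A_H\nabla u\cdot\nabla v$, where the symmetric matrix $A_H$ is a rational function of $DH$ and $A_0=\mathrm{Id}$. For $|\mu|<\mu_0$ we have $\operatorname{Re}\kappa\ge c$ and $|\kappa|\le C$. Hence $\operatorname{Re}\cE(u,\bar u)\ge c\|\nabla u\|_{L^2}^2$ if $c_0$ is small. The Lax--Milgram theorem gives a bounded solution operator, which is holomorphic because operator inversion is. When $\cE(u^f,u^h)$ is differentiated, the terms containing $\dot u^f,\dot u^h\in H_0^1(\Omega)$ vanish. If $H_2=\overline{H_1}$, then $Z$ is bi-Lipschitz and equals the identity outside $B_\rho$, and the last claim is a change of variables.
\end{proof}

\begin{lemma}[Continuation of a lower bound]\label{lem:cartan}
Let $S\subset\R$ be a compact segment contained in an open disk $U\subset\C$. Suppose $\Delta$ is holomorphic on $U$, with $|\Delta|\le e^M$ on $U$ and $|\Delta|\ge e^{-M}$ at the center. Then, for $0<\eta<1/2$,
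\[
\log|\Delta|\ge-C(U,S)\,M\log(1/\eta)
\]
on $S$, outside a set of measure at most $\eta$.
\end{lemma}

\begin{proof}
Translate and scale so that $U=B_1$, and choose $r<1$ with $S\subset B_r$. We can write $M-\log|\Delta|=h+\sum_jG(\cdot,a_j)$, where $h\ge0$ is harmonic, $G$ is the Green function, and the $a_j$ are the zeros of $\Delta$. The value at $0$ is at most $2M$. By Harnack's inequality in $B_r$, the function $h$ and the terms with $|a_j|\ge r$ contribute at most $CM$ on $S$. There are $d\le2M/\log(1/r)$ other zeros, and $G(x,a)\le\log(2/|x-a|)$. Cartan's lemma \cite[Lecture~11]{levin} states that a product of $d$ factors $|x-a_j|$ is at least $(\lambda/e)^d$ outside disks whose radii sum to at most $2\lambda$. Take $\lambda=c\eta$.
\end{proof}

\subsection{From determinants to entropy}

\begin{definition}[Chart]
Let $M\ge\log(2r)$. An $(r,M)$-chart in $\cS\subset\cY$ consists of a $C^2$ map $\Gamma:[0,e^{-M}]^r\to\cS$ and functionals $\ell_1,\dots,\ell_r\in\cY^*$. We require that the $\ell_p$ and all first and second partial derivatives of $\Gamma$ have norm at most $e^M$, and that
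\[
\bigl|\det\bigl(\ell_p(\partial_q\Gamma(0))\bigr)_{p,q}\bigr|\ge e^{-Mr}.
\]
\end{definition}

\begin{lemma}[Entropy of a chart]\label{lem:chart}
If $\cS$ contains an $(r,M)$-chart and $L\ge36M$, then $\log\cN_\eps(\cS)\ge rL/4$.
\end{lemma}

\begin{proof}
Let $J$ be the matrix in the definition. As a real-linear map $\R^r\to\C^r$, it has Gram matrix $\operatorname{Re}(J^*J)$, whose determinant is at least $|\det J|^2$ by concavity of $\log\det$. Its singular values are at most $e^{3M}$ and have product at least $e^{-Mr}$. Hence $|Jx|\ge e^{-5M}|x|$ on a subspace $E\subset\R^r$ of dimension $d\ge r/2$.

On the cube $[0,e^{-9M}]^r$, the Jacobian of $(\ell_p\circ\Gamma)_p$ differs from $J$ by at most $r^2e^{2M}e^{-9M}\le e^{-5M}/4$. Therefore $\|\Gamma(s)-\Gamma(s')\|\ge e^{-7M}|s-s'|$ for $s,s'$ in this cube with $s-s'\in E$. The cube contains a $d$-dimensional ball of radius $e^{-9M}/2$ parallel to $E$. Comparing volumes gives $\cN_\eps(\cS)\ge(e^{-16M}/(4\eps))^d\ge e^{d(L-18M)}$.
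\end{proof}

\section{Entropy Analysis}\label{sec:analysis}

Section~\ref{sec:upper} records the upper bounds. For the lower bounds we construct charts with $r\approx m^2$ and $M\approx m$. Section~\ref{sec:nodes} supplies the interpolation nodes. Section~\ref{sec:contrast} continues a determinant in $\mu$; this uses $O(m^2)$ vertices and covers most contrasts. Section~\ref{sec:shape} continues a determinant in the shape; this uses $O(m^3)$ vertices and covers every contrast. Section~\ref{sec:main} combines these results.

\paragraph{Notation.} We set $R=\rho/2$ and $m=2^K$ with $K\ge3$. We fix a real cutoff $\chi\in C_c^\infty(B_\rho)$ equal to $1$ on $B_{3R/2}$. A function $v$ of the angle $\theta$ is regarded as a function of $z=|z|e^{i\theta}$, so that $\|\chi zv\|_{\Lip}\le C\|v\|_{\Lip}$. The \emph{size} of a polynomial is the sum of the moduli of its coefficients.

\subsection{Elementary bounds}\label{sec:upper}

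\begin{lemma}\label{lem:upper}
For $\kappa\in I$ and $3\le n\le\infty$, we have $cL\le\cH_n(\eps;\kappa)\le\cH_n(\eps;I)\le CL\min\{n,L^2\}$.
\end{lemma}

\begin{proof}
We use the identity $\langle(\Lambda_\gamma-\Lambda_{\gamma'})f,h\rangle=\int(\gamma-\gamma')\nabla u_\gamma^f\cdot\nabla u_{\gamma'}^h$. By Meyers' theorem \cite{meyers}, there is $p>2$, depending only on the ellipticity bounds, with $\|\nabla u^f\|_{L^p(B_\rho)}\le C\|f\|_{H^{1/2}}$. Thus
\begin{equation}\label{eq:holder}
\|\Lambda_\gamma-\Lambda_{\gamma'}\|\le C\|\gamma-\gamma'\|_{L^1}^{1-2/p}
\end{equation}
for our conductivities. Rounding $\kappa$ and the vertices to $\lambda$-nets, and taking the convex hull, changes $\gamma$ by $O(\lambda)$ in $L^1$. The choice $\lambda=\eps^C$ gives $\cH_n\le CnL$.

The second upper bound is the argument of \cite{mandache}. If $f$ has only frequencies of modulus above $N$, the gradient of its harmonic extension has norm at most $C\rho^N\|f\|_{H^{1/2}}$ in $L^2(B_\rho)$. By the identity above and symmetry,
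\begin{equation}\label{eq:trunc}
\|(\Lambda_\gamma-\Lambda_0)-\mathsf P_N(\Lambda_\gamma-\Lambda_0)\mathsf P_N\|\le C\rho^N,
\end{equation}
where $\mathsf P_N$ projects onto frequencies of modulus at most $N$. With $N\approx CL$, it remains to cover a bounded set in dimension $O(L^2)$. This gives $\cH_n\le CL^3$.

For the lower bound, fix a triangle $P\in\mathcal A_3$ containing $0$. The function $\lambda\mapsto\langle(\Lambda_{\lambda P,\kappa}-\Lambda_0)x_1,x_1\rangle$ is continuous on $[0,1]$ by \eqref{eq:holder} and vanishes at $0$. By the Dirichlet and Thomson principles, its value at $1$ lies between $(1-1/\kappa)|P|$ and $(\kappa-1)|P|$. Hence $\cN_\eps(\cS_3(\kappa))\ge c/\eps$.
\end{proof}

\subsection{Interpolation nodes on a smooth curve}\label{sec:nodes}

Polynomials of degree $m$ in two variables span only $O(m)$ dimensions on a circle. The next lemma gives a curve, with smoothness bounds independent of $m$, on which they interpolate at $m^2$ points at cost $e^{Cm}$.

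\begin{lemma}[Interpolation nodes]\label{lem:nodes}
There is an absolute constant $C$ with the following property. For each $m=2^K$, there are $m^2$ points $\zeta_p=e^{i\theta_p}$ with $\theta_p\in[0,1]$ and mutual distances at least $m^{-8}/2$, a holomorphic function $g$ on $B_1$, and polynomials $Q_p(\zeta,y)$ such that:
\begin{enumerate}
\item[(i)] $|g|+|g'|+|g''|+|g'''|\le C$ on $B_1$, and the boundary values $y_p=g(\zeta_p)$ are real;
\item[(ii)] $Q_p$ has degree less than $m$ in each variable and size at most $e^{Cm}$;
\item[(iii)] $Q_p(\zeta_q,y_q)=\delta_{pq}$, and $Q_p(\cdot,y_q)\equiv0$ whenever $y_q\ne y_p$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:nodes}. Below, $t>0$ is a sufficiently small constant, and $\delta=e^{-C_1m}$, where the large constant $C_1$ is chosen after $t$. Both constants depend only on $(\rho,I)$.

\subsection{Continuation in the contrast}\label{sec:contrast}

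\begin{lemma}[Charts for most contrasts]\label{lem:most}
Let $0<\eta<1/2$. For all $\kappa\in I$ outside a set of measure at most $\eta$, the set $\cS_{3m^2+3}(\kappa)$ contains an $(m^2,\,Cm\log(1/\eta))$-chart.
\end{lemma}

\begin{proof}
For small $t$, the polar curve $|z|=R(1+t\operatorname{Re}g(e^{i\theta}))^{1/2}$ has curvature between $1/(2R)$ and $2/R$. Inscribe in it the polygon $P$ with vertices at the angles $\theta_p$, $\theta_p\pm\delta$, $\pi/2$, $\pi$ and $3\pi/2$. Its sides and exterior angles are at least $c\delta$. Let $z_p=R(1+ty_p)^{1/2}\zeta_p$ be the vertex at $\theta_p$. Obtain $P(s)$ by moving each $z_p$ to $(1+s_p)z_p$. For $|s_p|\le\delta^3$ the sides turn by $O(\delta^2)$, so $P(s)\in\mathcal A_{3m^2+3}$.

The rays through the vertices cut the plane into sectors. Let $\lambda_p$ be real-linear on each sector, equal to $1$ at $z_p$ and to $0$ at the other vertices. Then $V_p=\chi z_p\lambda_p$ has Lipschitz norm at most $C/\delta$, and
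\[
\Gamma_\mu(s):=\Lambda\Bigl[P,\mu,\sum_ps_p(V_p,\overline{V_p})\Bigr]=\Lambda_{P(s),\kappa}.
\]
By Lemma~\ref{lem:hol} and Cauchy's estimates, the first and second $s$-derivatives of $\Gamma_\mu$ are bounded by $C\delta^{-2}$ for $|\mu|<\mu_0$. Define
\[
\Pi_p(z,w)=Q_p\Bigl(\frac z{|z_p|},\frac{zw-R^2}{tR^2}\Bigr)=\sum_{j,k=1}^{2m}c^p_{jk}z^{j-1}w^{k-1},
\qquad
\ell_p(A)=\sum_{j,k}\frac{c^p_{jk}}{jk}\langle Az^j,\bar z^k\rangle .
\]
Lemma~\ref{lem:nodes} gives $\Pi_p(z_q,\bar z_q)=\delta_{pq}$. The size of $\Pi_p$ and the norm of $\ell_p$ are at most $e^{Cm}$, with $C$ independent of $C_1$.

Let $J(\mu)_{pq}=\ell_p(\partial_q\Gamma_\mu(0))$. Since $\Gamma_0\equiv\Lambda_0$, we have $J(0)=0$. At $\mu=0$ we have $d\kappa/d\mu=2$, and $\nabla z^j\cdot\nabla\bar z^k=2jk\,z^{j-1}\bar z^{k-1}$. Therefore
\[
J'(0)_{pq}=4\,\partial_{s_q}\Big|_{s=0}\int_{P(s)}\Pi_p(z,\bar z)\,dx=4\int\Pi_p(z,\bar z)\,d\nu_q .
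\]
Here $\nu_q$ is normal velocity times arclength. It is a positive measure of mass at least $c\delta$, carried by the two sides at $z_q$, which have length $O(\delta)$. After column $q$ is divided by four times this mass, the entries become $\delta_{pq}+O(e^{Cm}\delta)$. For large $C_1$ we conclude that $|\det J'(0)|\ge(c\delta)^{m^2}$.

The holomorphic function $\Delta(\mu)=\det(J(\mu)/\mu)$ thus satisfies $|\Delta(0)|\ge e^{-Cm^3}$. By the Schwarz lemma, $|\Delta|\le e^{Cm^3}$ on $|\mu|<\mu_0$. The map $\kappa\mapsto\mu$ is bi-Lipschitz on $I$, and $|\mu|\ge c$ there. Lemma~\ref{lem:cartan} now gives $|\det J(\mu)|\ge e^{-Cm^3\log(1/\eta)}$ outside a set of $\kappa$ of measure at most $\eta$.
\end{proof}

\subsection{Continuation in the shape}\label{sec:shape}

We now fix an arbitrary $\kappa\in I$. Let $\psi_q(\theta)\ge0$ be a smooth bump of integral one, supported in $|\theta-\theta_q|<\delta$ and obtained by rescaling a fixed profile. Write $\psi_s=\sum_qs_q\psi_q$. When no argument is shown, $g$ means the angular function $g(e^{i\theta})$.

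\begin{lemma}[A smooth family for every contrast]\label{lem:smooth}
There are $t_*\in\C$ with $|t_*|\le t$ and $m^2$ functionals $\ell_p$ of norm at most $e^{Cm}$ with the following property. For small real $s$, let $D_s$ be the domain bounded by the curve $Re^{i\theta}(1+t_*\bar g+\psi_s)$. Then the matrix $\bigl(\ell_p(\partial_{s_q}\Lambda_{D_s,\kappa}|_{s=0})\bigr)_{p,q}$ has a minor of order $m^2/2$ and modulus at least $e^{-Cm^3}$.
\end{lemma}

\begin{proof}
For complex $\xi$ with $|\xi+i|<2$, and for $|s_q|\le\delta^4$, consider $\Gamma_\xi(s)=\Lambda[B_R,\mu,H]$ with
\[
H_1=\chi z\bigl(\tfrac t2(1-i\xi)\bar g+\psi_s\bigr),\qquad
H_2=\chi\bar z\bigl(\tfrac t2(1+i\xi)g+\psi_s\bigr).
\]
Our choice of $t$ and $\delta$ ensures $\|H\|<c_0/2$. For real $\xi$ and $s$ we have $\Gamma_\xi(s)=\Lambda_{D_s,\kappa}$, with $t_*=\frac t2(1-i\xi)$. We compute the Jacobian at $\xi=-i$ and $s=0$, where $Z=z$ and $W=\bar z(1+t\chi g)$.

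\textbf{Part 1: exact solutions.} On $\partial B_R$, the function $W$ agrees with
\[
\omega(z)=R^2\bigl(1+tg(z/R)\bigr)/z,
\]
which is meromorphic in $B_R$. The derivative of $R^2/\omega$ is $1+O(t)$. So $\omega$ maps $B_R$ conformally onto the exterior of the Jordan curve $W(\partial B_R)$, including $\infty$. Since $W$ is a bi-Lipschitz homeomorphism of the plane, $\tau=\omega^{-1}\circ W$ maps $\{|z|\ge R\}$ into $\overline B_R$. It is a holomorphic function of $W$, and $\tau=z$ on $\partial B_R$.

Suppose $u=a+b$ on each side of $\partial B_R$, where $a$ is a holomorphic function of $Z$, $b$ is a holomorphic function of $W$, and both are Lipschitz on each side. Then $\cE(u,v)=i\int\gamma\,d(a-b)\wedge dv$. Hence $u$ is a solution if $a+b$ and $\gamma(a-b)$ are continuous across $\partial B_R$. Denote the inner pair by $(a,b)$ and the outer pair by $(a^+,b^+)$, and put $\kappa_+=(\kappa+1)/2$. The two continuity conditions read
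\begin{equation}\label{eq:trans}
a^+=\kappa_+(a-\mu b),\qquad b^+=\kappa_+(b-\mu a)\qquad\text{on }\partial B_R .
\end{equation}
Write $\omega^k=\pi_k+\varphi_k$, where $\pi_k$ is the principal part at $0$ and $\varphi_k$ is holomorphic in $B_R$. The following pairs satisfy \eqref{eq:trans}:
\[
\begin{array}{lll}
u_j: & (a,b)=(z^j,\ 0), & (a^+,b^+)=\kappa_+\,(z^j,\ -\mu\tau^j),\\[3pt]
\tilde u_k: & (a,b)=(\mu\varphi_k,\ W^k),\quad & (a^+,b^+)=\kappa_+\,(-\mu\pi_k,\ W^k-\mu^2\varphi_k\circ\tau).
\end{array}
\]
For $1\le j,k\le2m$, these solutions are harmonic on $\rho<|z|<2$. They are bounded there by $e^{Cm}$, by Cauchy's estimates and the maximum principle. So their traces $f_j,h_k$ on $\partial\Omega$ have $H^{1/2}$ norm at most $e^{Cm}$.

\textbf{Part 2: the shape derivative.} When $Z,W$ vary and $u$ is held fixed, the variations of $u_Z$ and $u_W$ are $-u_Z\dot Z_Z-u_W\dot W_Z$ and $-u_Z\dot Z_W-u_W\dot W_W$. The variation of $dZ\wedge dW$ is $(\dot Z_Z+\dot W_W)\,dZ\wedge dW$. For $u=u_j$ and $v=\tilde u_k$, formula \eqref{eq:form} gives
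\begin{align*}
\dot\cE(u,v)&=-2i\int_\Omega\gamma\,\bigl(\dot Z_Wu_Zv_Z+\dot W_Zu_Wv_W\bigr)\,dZ\wedge dW\\
&=2i\int_{\Omega\setminus\partial B_R}\gamma\,d\bigl(\dot Zu_Zv_Z\,dZ-\dot Wu_Wv_W\,dW\bigr).
\end{align*}
The second equality holds because $u_Zv_Z$ is holomorphic in $Z$ and $u_Wv_W$ is holomorphic in $W$. These products are Lipschitz on each side by Lemma~\ref{lem:nodes}(i), so Stokes' theorem applies. There is no contribution from $\partial\Omega$. Let $(a_1,b_1)$ and $(a_2,b_2)$ be the inner pairs of $u$ and $v$, and let primes denote $d/d\theta$ along $\partial B_R$. We obtain
\[
\dot\cE(u,v)=2i\int_0^{2\pi}\Bigl(\frac{\dot Z}{Z'}\bigl[\kappa a_1'a_2'-(a_1^+)'(a_2^+)'\bigr]-\frac{\dot W}{W'}\bigl[\kappa b_1'b_2'-(b_1^+)'(b_2^+)'\bigr]\Bigr)d\theta .
\]
By \eqref{eq:trans} and $\kappa=\kappa_+^2(1-\mu^2)$, both square brackets equal $\kappa_+^2\mu F_{jk}$, where
\begin{equation}\label{eq:F}
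F_{jk}=a_1'b_2'+b_1'a_2'-\mu(a_1'a_2'+b_1'b_2')=(1-\mu^2)(z^j)'(W^k)'+\mu^2(z^j)'\pi_k' .
\end{equation}
The last term is a trigonometric polynomial of degree less than $2m$. In the direction $s_q$ we have $\dot Z=z\psi_q$ and $\dot W=\bar z\psi_q$ on $\partial B_R$. Hence
\begin{equation}\label{eq:deriv}
\langle\partial_q\Gamma_{-i}(0)f_j,h_k\rangle=2i\kappa_+^2\mu\int_0^{2\pi}\frac{F_{jk}}{z'W'}\,\varpi\,\psi_q\,d\theta,
\qquad \varpi=zW'-\bar zz'=-2iR^2+O(t).
\end{equation}

\textbf{Part 3: the determinant.} Define coefficients and functionals by
\[
Q_p\Bigl(\frac zR,\frac{zw-R^2}{tR^2}\Bigr)=\sum_{j,k=1}^{2m}d^p_{jk}z^{j-1}w^{k-1},
\qquad
\ell_p(A)=\sum_{j,k}\frac{d^p_{jk}}{jk}\langle Af_j,h_k\rangle .
\]
The $\ell_p$ do not depend on $\xi$ and have norm at most $e^{Cm}$. Let $J(\xi)_{pq}=\ell_p(\partial_q\Gamma_\xi(0))$. Since $zW=R^2(1+tg)$ on $\partial B_R$, equations \eqref{eq:F} and \eqref{eq:deriv} give
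\[
J(-i)_{pq}=2i\kappa_+^2\mu(1-\mu^2)\int_0^{2\pi}Q_p\bigl(e^{i\theta},g(e^{i\theta})\bigr)\varpi\psi_q\,d\theta
+\int_0^{2\pi}T_p\,\frac{\varpi\psi_q}{z'W'}\,d\theta,
\]
where each $T_p$ is a trigonometric polynomial of degree less than $2m$. The first integral equals $\varpi(\theta_q)\delta_{pq}+O(e^{Cm}\delta)$, with $C$ independent of $C_1$. For large $C_1$, all singular values of the first matrix are therefore at least $c$. The second matrix has rank less than $4m$.

It follows that $J(-i)$ has at least $m^2-4m\ge m^2/2$ singular values that are at least $c$. By the Cauchy--Binet formula, the squared moduli of its minors of order $m^2/2$ sum to at least $c^{m^2}$. There are at most $4^{m^2}$ such minors, so one of them satisfies $|\Delta(-i)|\ge e^{-Cm^2}$. The corresponding minor $\Delta(\xi)$ of $J(\xi)$ is holomorphic and bounded by $e^{Cm^3}$ on $|\xi+i|<2$. Lemma~\ref{lem:cartan} provides $\xi\in[-1,1]$ with $|\Delta(\xi)|\ge e^{-Cm^3}$.
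\end{proof}

For $|s_q|\le\delta^4$, the domains $D_s$ are $C^2$-close to $B_R$ and hence convex. Lemma~\ref{lem:smooth} thus gives an $(m^2/2,Cm)$-chart in $\cS_\infty(\kappa)$. In Appendix~\ref{app:sparse} we transfer it to polygons, using the fact that a Taylor coefficient of order $k$ can be detected with $k$ additional vertices.

\begin{lemma}[Charts for every contrast]\label{lem:every}
For every $\kappa\in I$ and $n\ge Cm^3$, the set $\cS_n(\kappa)$ contains an $(m^2/2,Cm)$-chart.
\end{lemma}

\subsection{Metric entropy and intrinsic dimension}\label{sec:main}

\begin{theorem}[Metric entropy of polygonal DtN maps]\label{thm:main}
There are $c,C,\eps_0>0$, depending only on $(\rho,I)$, such that the following statements hold for $3\le n\le\infty$ and $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] (Interval of contrasts) We have
\[
cL\min\{n,L^2\}\le\cH_n(\eps;I)\le CL\min\{n,L^2\}.
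\]
\item[(ii)] (Every contrast) For every $\kappa\in I$, we have $\cH_n(\eps;\kappa)\ge cL\min\{n^{2/3},L^2\}$. In particular,
\[
cL^3\le\cH_n(\eps;\kappa)\le CL^3\qquad\text{for }L^3\le n\le\infty .
\]
\item[(iii)] (Most contrasts) Given $n$, $\eps$ and $0<\eta<1/2$, all $\kappa\in I$ outside a set of measure at most $\eta$ satisfy
\[
\cH_n(\eps;\kappa)\ge cL\min\bigl\{n,\,L^2/\log^2(1/\eta)\bigr\}.
\]
\item[(iv)] (Almost every contrast) For almost every $\kappa\in I$ there is $c_\kappa>0$ such that, simultaneously for all $n$ and $\eps$,
\[
\cH_n(\eps;\kappa)\ge c_\kappa L\min\bigl\{n,\,L^2/(\log\log L)^2\bigr\}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are in Lemma~\ref{lem:upper}. For each lower bound we choose the largest $m=2^K$, $K\ge3$, that satisfies two constraints. If there is no such $m$, the minimum in the statement is bounded by a constant, and the bound $cL$ of Lemma~\ref{lem:upper} suffices.

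For (ii), the constraints are $Cm^3\le n$ and $36Cm\le L$. Lemmas~\ref{lem:every} and~\ref{lem:chart} give $\cH_n\ge m^2L/8$. For (iii), they are $3m^2+3\le n$ and $36Cm\log(1/\eta)\le L$. Lemmas~\ref{lem:most} and~\ref{lem:chart} give $\cH_n\ge m^2L/4$ outside the exceptional set. Taking $\eta=\min\{|I|,1\}/3$ in (iii) proves (i).

For (iv), apply Lemma~\ref{lem:most} with $\eta=K^{-2}$. By the Borel--Cantelli lemma, almost every $\kappa$ has an index $K_\kappa$ such that $\cS_{3m^2+3}(\kappa)$ contains an $(m^2,Cm\log K)$-chart for all $K\ge K_\kappa$. Use the constraints $3m^2+3\le n$ and $m\le cL/\log\log L$. If the resulting $K$ is at least $K_\kappa$, apply Lemma~\ref{lem:chart}. Otherwise the minimum in (iv) is bounded in terms of $K_\kappa$, and we use Lemma~\ref{lem:upper}.
\end{proof}

The factor $1-\mu^2$ in \eqref{eq:F} vanishes at $\kappa=0$. The next result, proved in Appendix~\ref{app:ins}, shows that the conclusion fails there too.

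\begin{proposition}[Insulating inclusions]\label{prop:ins}
Let $\Lambda_{P,0}$ be the DtN map of the Laplacian on $\Omega\setminus P$ with zero Neumann data on $\partial P$. Then $\cH_\infty(\eps;0)\le CL^2$.
\end{proposition}

We finally return to the measurement vector $F_N(\gamma)\in\R^{N^2}$ of \cite{cyy}. It is $N^{-1/2}$ times the matrix of $\Lambda_\gamma$ in real orthonormal bases of $N$-dimensional subspaces of $H^{1/2}(\partial\Omega)$ and $H^{-1/2}(\partial\Omega)$.

\begin{corollary}[Discretized measurements]\label{cor:disc}
The upper bounds of Theorem~\ref{thm:main} hold for the Euclidean entropy of the vectors $F_N(\gamma)$, for any choice of subspaces. The lower bounds also hold, with smaller constants, if the subspaces consist of the trigonometric polynomials of degree at most $(N-1)/2$, where $N$ is odd and $CL\le N\le1/\eps$.
\end{corollary}

\begin{proof}
Comparing the Frobenius and operator norms gives $\|F_N(\gamma)-F_N(\gamma')\|_2\le\|\Lambda_\gamma-\Lambda_{\gamma'}\|$. In the trigonometric case, \eqref{eq:trunc} gives
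\[
\|\Lambda_\gamma-\Lambda_{\gamma'}\|\le\sqrt N\,\|F_N(\gamma)-F_N(\gamma')\|_2+C\rho^{N/2}.
\]
So an $\eps$-cover of the vectors yields a $3\sqrt\eps$-cover of the operators.
\end{proof}

\begin{remark}
For a sampler with $T$ steps, the intrinsic dimension in \cite{liang,cyy} is, up to a constant, the entropy at $\eps=T^{-a}$ divided by $\log T$, where $a>0$ is fixed. In the setting of Corollary~\ref{cor:disc}, this dimension has order $\min\{n,\log^2T\}$ for the class $\mathcal A_n\times I$. The vertex count is therefore of the right order exactly when $n=O(\log^2T)$. This determines the entropy hypothesis of those papers for this class; it is not a lower bound on the sampling error.
\end{remark}

\section{Conclusion and Discussion}

At resolution $e^{-L}$, the DtN maps of convex polygons with conductivity in an interval have of order $\min\{n,L^2\}$ degrees of freedom. Once the number of vertices is unrestricted, neither convexity nor knowledge of the contrast lowers the order of the entropy below that of general interior conductivities. An insulating prior does lower it.

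We leave two questions open. First, for a prescribed $\kappa$ we have proved saturation only from $n\approx L^3$ on. We do not know whether the exceptional sets in Theorem~\ref{thm:main}(iii) and (iv) can be removed. Second, the entropy is attained near specially constructed shapes, and the polygons of Lemma~\ref{lem:most} have sides of length $e^{-C\sqrt n}$. It would be useful to know how much entropy is carried by typical samples from a random polygon model.

\begin{thebibliography}{99}
\bibitem{ak} I.~Akduman and R.~Kress. Electrostatic imaging via conformal mapping. \emph{Inverse Problems} 18, 2002.
\bibitem{alberti} G.~S. Alberti, N.~Aroua, A.~Felisi, and M.~Santacesaria. Improved sample complexity for the Calder\'on problem with finite measurements. arXiv:2612.22476, 2026.
\bibitem{bf} E.~Beretta and E.~Francini. Global Lipschitz stability estimates for polygonal conductivity inclusions from boundary measurements. \emph{Appl. Anal.} 101, 2022.
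\bibitem{bfv} E.~Beretta, E.~Francini, and S.~Vessella. Differentiability of the Dirichlet to Neumann map under movements of polygonal inclusions with an application to shape optimization. \emph{SIAM J. Math. Anal.} 49, 2017.
\bibitem{cyy} K.~Chen, H.~Yang, and C.~Yi. Data completion for electrical impedance tomography by conditional diffusion models. arXiv:2602.07813, 2026.
\bibitem{christiansen} T.~Christiansen. Several complex variables and the distribution of resonances in potential scattering. \emph{Comm. Math. Phys.} 259, 2005.
\bibitem{csz} A.~Cohen, C.~Schwab, and J.~Zech. Shape holomorphy of the stationary Navier--Stokes equations. \emph{SIAM J. Math. Anal.} 50, 2018.
\bibitem{dicristo} M.~Di Cristo and L.~Rondi. Examples of exponential instability for inverse inclusion and scattering problems. \emph{Inverse Problems} 19, 2003.
\bibitem{df} K.~Diederich and J.~E. Forn\ae ss. A smooth curve in $\C^2$ which is not a pluripolar set. \emph{Duke Math. J.} 49, 1982.
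\bibitem{dynkin} E.~M. Dyn'kin. Free interpolation sets for H\"older classes. \emph{Mat. Sb.} 109, 1979.
\bibitem{eroshkin} O.~Eroshkin. Pluripolarity of manifolds. arXiv:0712.0028, 2007.
\bibitem{gasymov} M.~G. Gasymov. Spectral analysis of a class of second-order non-self-adjoint differential operators. \emph{Funct. Anal. Appl.} 14, 1980.
\bibitem{levin} B.~Ya. Levin. \emph{Lectures on Entire Functions}. American Mathematical Society, 1996.
\bibitem{liang} J.~Liang, Z.~Huang, and Y.~Chen. Low-dimensional adaptation of diffusion models: convergence in total variation. arXiv:2501.12982, 2025.
\bibitem{mandache} N.~Mandache. Exponential instability in an inverse problem for the Schr\"odinger equation. \emph{Inverse Problems} 17, 2001.
\bibitem{meyers} N.~G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. \emph{Ann. Scuola Norm. Sup. Pisa} 17, 1963.
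\bibitem{sj} L.~Sarieddine and R.~Jimenez. Singular value counts and metric entropy in Calder\'on's inverse conductivity problem. arXiv:2611.37652, 2026.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:nodes}}\label{app:nodes}

\textbf{Part 1: nodes and polynomials.} Let $l=2^{-8}$. For $p=(a,b)\in\{0,1\}^K\times\{0,1\}^K$, set
\[
\theta_p=\sum_{k=1}^K(a_k+2b_k)\,l^k,\qquad y_p=y_b=\sum_{k=1}^Kb_k\,l^{7k}.
\]
If $p$ and $q$ first differ in position $k$, then $l^k/2\le|\zeta_p-\zeta_q|\le4l^k$. This gives the separation, since $l^K=m^{-8}$. If $b$ and $b'$ first differ in position $k$, then $|y_b-y_{b'}|\ge l^{7k}/2$. Define
\[
Q_{(a,b)}(\zeta,y)=\prod_{b'\ne b}\frac{y-y_{b'}}{y_b-y_{b'}}\ \prod_{a'\ne a}\frac{\zeta-\zeta_{(a',b)}}{\zeta_{(a,b)}-\zeta_{(a',b)}} .
\]
Property (iii) and the degree bounds are immediate, and the numerator has size at most $4^m$. Exactly $2^{K-k}$ binary strings first differ from a given one in position $k$. Since $\sum_kk2^{K-k}\le2m$, the denominator has modulus at least $\prod_k(l^{8k}/4)^{2^{K-k}}\ge e^{-Cm}$. This proves (ii).

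\textbf{Part 2: the holomorphic interpolant.} For $\zeta\in B_1$, let
\[
S(\zeta)=m^{-2}\sum_p(1-\zeta/\zeta_p)^{-1/2},\qquad S^\#(\zeta)=m^{-2}\sum_p|\zeta-\zeta_p|^{-1/2}.
\]
Let $S_k$ be the part of the sum $S$ over the nodes with $b_k=1$. Every term of $S$ has argument in $(-\pi/4,\pi/4)$, so $|S|\ge S^\#/\sqrt2$, and $\sigma_k=S_k/S$ is holomorphic.

Fix $\zeta\in B_1$. Let $\zeta_q$, with $q=(a,b)$, be a nearest node, and put $d=|\zeta-\zeta_q|\le2$. The $j$th derivatives of $S$ and $S_k$ are bounded by $Cd^{-j}S^\#$. Hence
\begin{equation}\label{eq:sig1}
|\sigma_k^{(j)}(\zeta)|\le Cd^{-j},\qquad 0\le j\le3 .
\end{equation}
Let $\nu\ge0$ be the least integer with $l^\nu\le d$. The nodes that agree with $q$ in the first $\min\{\nu,K\}$ positions lie within $2d$ of $\zeta$. They form a fraction at least $4^{-\nu}=l^{\nu/4}\ge(ld)^{1/4}$ of all nodes. Thus $S^\#(\zeta)\ge cd^{-1/4}$. A node whose $k$th $b$-digit differs from $b_k$ has distance at least $l^k/2$ from $\zeta_q$, and hence at least $l^k/4$ from $\zeta$. Only such nodes contribute to $S_k-b_kS$. Therefore
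\begin{equation}\label{eq:sig2}
|\sigma_k(\zeta)-b_k|\le Cl^{-k/2}d^{1/4}.
\end{equation}

Fix a polynomial $\Theta$ such that $\Theta$ vanishes to order $15$ at $0$ and $\Theta-1$ vanishes to order $15$ at $1$. Since $|\sigma_k|\le\sqrt2$, the first three derivatives of $\Theta$ at $\sigma_k(\zeta)$ are $O(|\sigma_k(\zeta)-b_k|^{12})$. By \eqref{eq:sig2}, this is $O(l^{-6k}d^3)$. The chain rule and \eqref{eq:sig1} give $|(\Theta\circ\sigma_k)^{(j)}|\le Cl^{-6k}$ for $0\le j\le3$. Consequently
\[
g=\sum_{k=1}^Kl^{7k}\,\Theta\circ\sigma_k
\]
satisfies the bound in (i), and so extends to a $C^{2,1}$ function on $\overline B_1$. Letting $\zeta\to\zeta_q$ in \eqref{eq:sig2} shows that $g(\zeta_q)=y_q$. \qed

\section{Proof of Lemma~\ref{lem:every}}\label{app:sparse}

\textbf{Part 1: gauge functions.} For a complex Lipschitz function $v(\theta)$, let
\[
\Lambda\{v\}=\Lambda\bigl[B_R,\mu,\bigl(\chi z(v^{-1}-1),\ \chi\bar z(v^{-1}-1)\bigr)\bigr].
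\]
By Lemma~\ref{lem:hol}, this is holomorphic and bounded on a ball $\|v-1\|_{\Lip}<c_1$, where $c_1\le1/4$ does not depend on $t$. For real $v$, it is the DtN map of the inclusion $\{|z|v(\theta)\le R\}\subset B_\rho$. If $v''+v$ is a sum of $N$ nonnegative point masses, then $|z|v(\theta)$ is convex and piecewise linear, so the inclusion belongs to $\mathcal A_N$.

Let $v_s$ represent the domain $D_s$ of Lemma~\ref{lem:smooth}. Write its boundary curve as $Re^{i\vartheta_s(\theta)}/y_s(\theta)$, so that $v_s\circ\vartheta_s=y_s$. The functions $\vartheta_s$ and $y_s$ depend smoothly on $s$ with values in $C^{2,1}$, and $\vartheta_0'=1+O(t)$. Thus $v_s(\theta)$ is jointly $C^2$, and $s\mapsto v_s$ is differentiable into $C^1$. The function $v^*=v_0$ satisfies $\|v^*-1\|_{C^{2,1}}\le Ct$. At $s=0$, the derivatives $\dot v_q=\partial_{s_q}v_s$ satisfy
\[
\dot v_q\circ\vartheta_0=\partial_{s_q}y_s-\bigl((v^*)'\circ\vartheta_0\bigr)\,\partial_{s_q}\vartheta_s ,
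\]
so $\|\dot v_q\|_{C^{1,1}}\le e^{Cm}$. With $r=m^2/2$, after relabeling, Lemma~\ref{lem:smooth} states that
\begin{equation}\label{eq:star}
\bigl|\det\bigl(\ell_p(D\Lambda\{v^*\}\dot v_q)\bigr)_{p,q\le r}\bigr|\ge e^{-Cm^3}.
\end{equation}
Let $v^\circ$ represent a regular $N_0$-gon inscribed in $\partial B_R$, with vertices in the four axis directions. We fix $N_0$ large and $t$ small so that $v^\circ$ and $v^*$ are within $c_1/10$ of $1$ in the Lipschitz norm.

\textbf{Part 2: atoms.} For an angle $\phi$ in an open quadrant, let $G_\phi$ be the continuous function that vanishes outside this quadrant and for which $G_\phi''+G_\phi$ is, inside it, the unit mass at $\phi$. We call the $G_\phi$ and the four functions $(\pm\cos\theta)_+$, $(\pm\sin\theta)_+$ \emph{atoms}. They have uniformly bounded Lipschitz norms. For each atom $G$, the measure $G''+G$ consists of bounded masses in the axis directions and at most one further mass, which is positive.

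If $v''+v$ is a finite sum of point masses, then $v$ is a linear combination of atoms, because the Dirichlet problem for $\partial_\theta^2+1$ on a quadrant is uniquely solvable. The moduli of the coefficients sum to at most $4\|v\|_\infty$ plus the total variation of $v''+v$. Any $v\in C^{1,1}$ is the limit, in the Lipschitz norm, of its interpolants of this type on fine uniform grids. Their coefficient sums are at most $C\|v\|_{C^{1,1}}$.

Apply this to each column of \eqref{eq:star}. By multilinearity, there are atoms $E_1,\dots,E_r$ such that
\[
\Delta(v):=\det\bigl(\ell_p(D\Lambda\{v\}E_q)\bigr)_{p,q\le r}
\]
satisfies $|\Delta(v^*)|\ge e^{-Cm^3}$. The function $\Delta$ is holomorphic and bounded by $e^{Cm^3}$ for $\|v-1\|_{\Lip}<0.9c_1$.

\textbf{Part 3: few atoms suffice.} Let $\alpha_k$ be the Taylor coefficients of $\lambda\mapsto\Delta(v^\circ+\lambda(v^*-v^\circ))$. This function is bounded by $e^{Cm^3}$ on $|\lambda|\le3$, so $|\alpha_k|\le3^{-k}e^{Cm^3}$. Since $\sum_k\alpha_k=\Delta(v^*)$, some $k$ satisfies $|\alpha_k|\ge2^{-k-1}e^{-Cm^3}$. Comparing the two bounds gives $k\le Cm^3$.

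Suppose $k\ge1$. Expanding $v^*-v^\circ$ in atoms in each argument of $D^k\Delta(v^\circ)$, we find atoms $G_1,\dots,G_k$ with
\[
|D^k\Delta(v^\circ)[G_1,\dots,G_k]|\ge k!\,e^{-Cm^3}.
\]
For a small constant $c_2$ and $|\sigma_j|\le10$, set $v(\sigma)=v^\circ+(c_2/k)\sum_j\sigma_jG_j$, which is within $c_1/2$ of $1$. The mixed derivative $\partial_{\sigma_1}\cdots\partial_{\sigma_k}$ of $\Delta(v(\sigma))$ at $0$ has modulus at least $(c_2/k)^kk!\,e^{-Cm^3}$. This is again at least $e^{-Cm^3}$, with a larger $C$. By Cauchy's inequality, $|\Delta(v(\sigma))|\ge e^{-Cm^3}$ at some point $\sigma_j=e^{2i\phi_j}$ of the unit torus.

To reach real coefficients, put
\[
\sigma_j(\xi)=(\cos\phi_j+\xi\sin\phi_j)^2,\qquad|\xi-i|<2 .
\]
Then $|\sigma_j(\xi)|\le10$ and $\sigma_j(i)=e^{2i\phi_j}$, while $\sigma_j(\xi)\ge0$ for real $\xi$. Lemma~\ref{lem:cartan} gives $\xi\in[-1,1]$ such that $v^\sharp=v(\sigma(\xi))$ satisfies $|\Delta(v^\sharp)|\ge e^{-Cm^3}$. If $k=0$, the same bound holds for $v^\sharp=v^\circ$.

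Finally, let $v=v^\sharp+\sum_qs_qE_q$ with $0\le s_q\le c_2/r$. Away from the axis directions, all masses of $v''+v$ are nonnegative. In the axis directions, the fixed positive masses coming from $v^\circ$ change by $O(c_2)$, so they stay positive if $c_2$ is small. Hence $v$ represents a convex polygon with at most $N_0+k+r\le Cm^3$ vertices. The map $s\mapsto\Lambda\{v\}$ and the functionals $\ell_p$ form an $(r,Cm)$-chart. \qed

\section{Proof of Proposition~\ref{prop:ins}}\label{app:ins}

We use the reduction to an annulus that underlies conformal imaging methods \cite{ak}. Let $\Phi$ map $\Omega\setminus P$ conformally onto $\{r_P<|z|<1\}$, preserving $\partial\Omega$ and fixing $1$. Monotonicity of the modulus gives $r_P\le\rho$. Write $\Phi(e^{i\theta})=e^{i\vartheta(\theta)}$ with $\vartheta(0)=0$. By conformal invariance of the energy,
\begin{equation}\label{eq:conf}
\langle\Lambda_{P,0}f,h\rangle=\langle A_{r_P}(f\circ\vartheta^{-1}),\,h\circ\vartheta^{-1}\rangle,
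\end{equation}
where $A_r$ is the Fourier multiplier $|k|(1-r^{2|k|})/(1+r^{2|k|})$.

The function $-\log|\Phi|$ is positive and harmonic on $\rho<|z|<1$, vanishes on $\partial\Omega$, and has flux $2\pi$. So it has the form
\[
\log(1/|z|)+\sum_{k\ne0}\beta_k\bigl(|z|^{-|k|}-|z|^{|k|}\bigr)e^{ik\theta}.
\]
The Fourier coefficients of a positive function are bounded by its mean. Letting $|z|\to\rho$ gives $|\beta_k|\le C\rho^{|k|}$. The Cauchy--Riemann equations give $\vartheta'=1+2\sum_k|k|\beta_ke^{ik\theta}$. Moreover $\vartheta'\ge c$, by Harnack's inequality on $|z|=(1+\rho)/2$ and comparison with a multiple of $\log(1/|z|)$. Rounding $r_P$ and the first $O(L)$ coefficients, we can cover all pairs $(r_P,\vartheta)$ by $e^{CL^2}$ sets of diameter $\eps^2$ in $\R\times C^1$.

The Dirichlet principle gives $0\le\Lambda_0-\Lambda_{P,0}\le\Lambda_0-A_\rho$ as Hermitian forms. By the Cauchy--Schwarz inequality for these forms, \eqref{eq:trunc} holds for $\Lambda_{P,0}$ as well. By \eqref{eq:conf} and the uniform bounds on $\vartheta$, the operator $\mathsf P_N\Lambda_{P,0}\mathsf P_N$ is a $CN^4$-Lipschitz function of $(r_P,\vartheta)\in\R\times C^1$. With $N\approx CL$, each set of the cover therefore corresponds to DtN maps of diameter at most $CN^4\eps^2+C\rho^N\le\eps$. \qed

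\end{document}
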